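\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\numberwithin{equation}{section}

\begin{document}

\title{Shapley meets Gerry: how much intersectional unfairness\\ can nearly equal contributions hide?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-stage Shapley values, and more generally multi-stage Efficient-Symmetric-Linear (ESL) values, have been proposed to detect fairness gerrymandering. They are equal across intersectional groups exactly when the classifier is fair. We ask what follows when they are only nearly equal. With $s$ binary sensitive features, a classifier can nearly always accept one half of the population and nearly always reject the other half, according to these features alone, while all contributions agree to within $s^{-s+o(s)}$. This exponent is optimal. We also determine, up to a factor $e^{O(s)}$, the worst ratio of actual to reported unfairness at every level of dependence between the sensitive features. It is exponential in $s$ only if the dependence is exponentially small. Standardizing the pooled rates removes the problem.
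\end{abstract}

\section{Introduction}

Classifiers used in hiring, credit or justice are commonly audited by comparing a rate, such as the selection rate, across groups. When there are several sensitive features, a classifier may pass the audit for each feature and still discriminate between their intersections. Kearns et al.\ (2018) call this \emph{fairness gerrymandering}.

\textit{Attribution methods} offer a way to organize such audits. Amri-Jouidel, Kemel and Mussard (2026) treat the two levels of a sensitive feature as players, and take the pooled rate as the worth of a coalition. Fairness then amounts to equal Shapley values, or equal ESL values. To address gerrymandering, they repeat the decomposition over the sensitive features, which gives one contribution to each intersectional group. Their Theorem A.1 characterizes exact fairness through this multi-stage decomposition. An auditor, however, has to judge contributions that are close without being equal. How unfair can the classifier then be?

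\textit{Related quantities} have been studied in statistics. The multi-stage value records the highest-order interaction of each marginal table of rates, much as the marginal models of Glonek and McCullagh (1995) do for log-probabilities. These interactions are the inner products of the rate function with the scaled parity functions of Ferrere et al.\ (2025). Those authors prove that these functions form a basis, which yields the exact equivalence, and that they give the generalized Hoeffding decomposition. The stability bounds for that decomposition in Stone (1994, Lemma 3.1) and Chastaing et al.\ (2012, Lemma 1) require a condition on the density and are doubly exponential in the number of features. Ferrere et al.\ (2026) study a related stability constant and evaluate it for two inputs. In the fairness literature, Molina and Loiseau (2022) bound intersectional unfairness through single-feature audits and measures of independence. These works do not determine how large a disparity the multi-stage value can conceal.

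The present paper answers this question. Let $s$ be the number of binary sensitive features. Our main result (Theorem \ref{main}) is a classifier whose unfairness tends to the largest possible value, while its contributions agree to within $s^{-s+o(s)}$. No population allows a better exponent (Theorem \ref{guarantee}). The same classifier works for the five ESL values of Amri-Jouidel et al., so a majority vote between them does not help.

A large ratio between actual and reported unfairness would not suffice for this result. Rates lie in $[0,1]$, and in the simplest examples this confines the large disparities to very small groups. The main step of the proof moves them to almost the whole population.

We then study the role of dependence. Theorem \ref{law} gives matching upper and lower bounds on the worst ratio, for every number of features and every distance from independence. For instance, the ratio can still reach $s^{s/2+o(s)}$ when all group sizes are within one percent of a product distribution.

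Section \ref{prelim} recalls the definitions. Section \ref{gerry} contains the main result, and Section \ref{additional} treats dependence and a remedy. Section \ref{example} gives a numerical example and Section \ref{conclusion} concludes. Proofs are in the appendices.

\section{Intersectional fairness and multi-stage ESL values}\label{prelim}

\subsection{Intersectional fairness criteria}

Let $A=(A_1,\dots,A_s)\in\{-1,1\}^s$ be the sensitive features, with $s\ge2$. Each $a\in\{-1,1\}^s$ is a \emph{group}. Let $Y$ be the true label and $\hat Y$ the prediction. The selection rate, the true and false positive rates, the positive predictive value and the false omission rate all have the form $\p(O=1\mid \mathcal C)$, where $O\in\{Y,\hat Y\}$ and $\mathcal C$ is an event. Fix one of these metrics and put
\[
\mu(a)=\p(A=a\mid \mathcal C),\qquad p(a)=\p(O=1\mid \mathcal C,A=a),\qquad \bar p=\sum_a\mu(a)p(a).
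\]
We call $\mu$ the \emph{population} and always assume $\mu(a)>0$ for all $a$. The classifier is fair for the metric when $p$ is constant. The pooled rate of a set $G$ of groups is
\[
v(G)=\frac{1}{\mu(G)}\sum_{a\in G}\mu(a)p(a),\qquad v(\emptyset)=0.
\]
We omit the division by a baseline rate, which only rescales the contributions.

Every pair $(\mu,p)$ with $0\le p\le1$ can occur. For the first three metrics, take $A$, $Y$ and a uniform feature $X\in[0,1]$ independent, and set $\hat Y=1$ when $X\le p(A)$. For the last two, exchange $Y$ and $\hat Y$. We therefore describe a classifier by its rates $p$.

\begin{definition}[Unfairness]
The unfairness of the classifier is
\[
U=\sum_a\mu(a)\,|p(a)-\bar p|=2\max_G\ \mu(G)\,|v(G)-\bar p|.
\]
\end{definition}

This is twice the size-weighted disparity of Kearns et al.\ (2018), taken over all unions of groups. Since $U^2$ is at most the variance of $p$ under $\mu$,
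\begin{equation}\label{half}
\Big(\bar p-\frac12\Big)^2+\sum_a\mu(a)\,p(a)\big(1-p(a)\big)\le\frac14-U^2 .
\end{equation}
Hence $U\le1/2$. If $U$ is close to $1/2$, about half of the population has a rate close to $1$ and about half has a rate close to $0$.

\subsection{The multi-stage ESL value}

In a game $v$ with two players $g\in\{-1,1\}$, an ESL value gives player $g$ the amount
\[
\tfrac12\big[v(\{-1,1\})+b\,v(\{g\})-b\,v(\{-g\})\big].
\]
The Shapley, Equal Surplus, Consensus and Least Square Prenucleolus values have $b=1$, and the Solidarity value has $b=1/2$. We assume $1/2\le b\le1$ throughout.

The multi-stage value $\varphi_a$ of Amri-Jouidel et al.\ (2026) applies this rule to $v(S_1\times\dots\times S_s)$, one feature after another. Let $\E$ denote the average over uniform signs, and write $x^J=\prod_{j\in J}x_j$ for $J\subseteq\{1,\dots,s\}$. Expanding the $s$ stages gives
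\begin{equation}\label{expansion}
2^s\varphi_a=\bar p+\sum_{J\ne\emptyset}(2b)^{|J|}\,d_J\,a^J,
\qquad d_J=\E\big[x^J\,v(\{a':a'_J=x_J\})\big].
\end{equation}
Here $J$ is the set of stages at which a single level is selected. A fair classifier has $\varphi_a=2^{-s}\bar p$ for all $a$.

\begin{definition}[Reported gap]
The gap reported by the multi-stage ESL value is
\[
\Delta=\max_a\,|2^s\varphi_a-\bar p|.
\]
\end{definition}

The factor $2^s$ puts the contributions on the scale of rates, so $\Delta$ is not small merely because there are many groups.

\section{Gerrymandering under multi-stage ESL values}\label{gerry}

\subsection{A guarantee for every population}

We start with what a small reported gap does certify.

\begin{theorem}\label{guarantee}
For every population and every classifier,
\[
U\le\frac{2\,s!}{(\ln2)^s}\,\Delta .
\]
\end{theorem}
\begin{proof}See Appendix \ref{appA}.\end{proof}

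Taking $\Delta=0$ recovers the fact that equal contributions imply fairness. The bound does not depend on the group sizes, but it grows factorially with $s$.

\subsection{An explicit gerrymander}

Factorial growth appears in a simple population. Write the features as $(t,y_1,\dots,y_n)$ and let $0<\theta<1$. The \emph{star population} has density
\begin{equation}\label{star}
\rho^*(t,y)=\prod_{i=1}^n(1+\theta\,t\,y_i)
\end{equation}
with respect to the uniform law. Each $y_i$ has correlation $\theta$ with $t$, and the $y_i$ are independent given $t$. Define the Euler numbers by $1/\cosh x=\sum_k E_kx^k/k!$. For even $n$ they satisfy $|E_n|\sim2(2/\pi)^{n+1}n!$.

\begin{proposition}\label{explicit}
Let $n=s-1$ be even. In the star population, take
\[
p(t,y)=\frac12+\varepsilon\,\frac{t\,Q(y)}{\rho^*(t,y)},\qquad
Q(y)=\sum_{K\subseteq\{1,\dots,n\}}\theta^{|K|}E_{|K|}\,y^K,
\]
with $\varepsilon>0$ such that $0\le p\le1$. Then $\Delta=2b\varepsilon$ and $U\ge\varepsilon\,\theta^n|E_n|$.
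\end{proposition}
\begin{proof}See Appendix \ref{appA}.\end{proof}

\subsection{Hiding maximal unfairness}

In Proposition \ref{explicit}, the division by $\rho^*$ produces the extreme rates in rare groups, and the constraint $0\le p\le 1$ then limits $U$. One might hope that discrimination against a large part of the population is much harder to hide. Our main result shows that it is not.

\begin{theorem}[Maximal unfairness with nearly equal contributions]\label{main}
There is an absolute constant $C$ such that, for all sufficiently large $s$, some population and some classifier satisfy
\[
U\ge\frac12-C\sqrt{\frac{\ln s}{s}}
\qquad\text{and}\qquad
\Delta\le\bigg(\frac{C\sqrt{\ln s}}{s}\bigg)^{s},
\]
simultaneously for all $b\in[1/2,1]$.
\end{theorem}
\begin{proof}See Appendix \ref{appA}.\end{proof}

The population is a mixture. A part of mass $1-1/s$ bears the discrimination, and a star population of mass $1/s$ conceals it. About $s/\ln s$ triples of features separate the two parts. A symmetry of each triple makes most of the terms $d_J$ vanish. The remaining terms weight each cell by the inverse of its size, so they are governed by the small part.

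Theorems \ref{guarantee} and \ref{main} together answer the question of the introduction.

\begin{corollary}
Fix $0<u<1/2$. Let $\Delta_s(u)$ be the infimum of $\Delta$ over all populations and classifiers with $U\ge u$. Then, as $s\to\infty$,
\[
\ln\Delta_s(u)=-s\ln s+O(s\ln\ln s).
\]
\end{corollary}

The leading term does not depend on $u$. At this scale, almost complete discrimination is as easy to hide as a disparity of one percent.

\section{Additional results: dependence and mitigation}\label{additional}

\subsection{The role of dependence}

The examples above use dependent features. To measure how much dependence is needed, say that $\mu$ is \emph{$D$-close to independence} if some product distribution $\pi$ with full support satisfies
\[
\max_a\frac{\mu(a)}{\pi(a)}\le e^D\min_a\frac{\mu(a)}{\pi(a)} .
\]
Let $\Gamma_s(D)$ be the supremum of $U/\Delta$ over these populations and all nonconstant $p$. Put
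\[
\omega(D)=\frac1{\ln(1+1/D)},\qquad \Lambda=1+\min\Big\{s,\sqrt{s\,\omega(D)}\Big\},
\]
with $\omega(0)=0$ and $\omega(\infty)=\infty$.

\begin{theorem}\label{law}
For all $s\ge2$ and $0\le D\le\infty$,
\[
(\Lambda/2000)^s\le\Gamma_s(D)\le(24\Lambda)^s .
\]
\end{theorem}
\begin{proof}See Appendix \ref{appB}.\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
Dependence & $D\le e^{-s}$ & $e^{-s}\le D\le1$ & $1\le D\le s$ & $D\ge s$\\
\midrule
Order of $\Gamma_s(D)^{1/s}$ & $1$ & $\sqrt{s/\ln(2/D)}$ & $\sqrt{sD}$ & $s$\\
\bottomrule
\end{tabular}
\caption{The four regimes of Theorem \ref{law}.}
\end{table}

For any fixed $0<D<\infty$, the worst ratio is $s^{s/2}e^{O(s)}$. Along a sequence $D_s$, it is $e^{O(s)}$ if and only if $D_s\le e^{-cs}$ for some $c>0$ and all large $s$.

\subsection{Mitigation by standardized rates}

The loss comes from pooling the rates with the group sizes as weights. Replace $v(G)$ by the unweighted mean of $p$ over $G$. Let $\varphi^\circ_a$ be the resulting multi-stage value, and put $\Delta^\circ=\max_a|2^s\varphi_a^\circ-\E p|$.

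\begin{proposition}\label{remedy}
For every population, $\max_a|p(a)-\E p|\le\Delta^\circ$ and $U\le\Delta^\circ$.
\end{proposition}
\begin{proof}See Appendix \ref{appB}.\end{proof}

This needs no further data, since \eqref{expansion} already uses the rate of every group. The price is that the contributions add up to the unweighted mean rate instead of $\bar p$.

\section{Numerical illustration}\label{example}

Take $s=9$, $\theta=1/2$ and $\varepsilon=1/2766$ in Proposition \ref{explicit}. The rates depend on $t$ and on the number $i$ of features $y_j$ that differ from $t$. We have $256\rho^*=3^{8-i}$, and Table \ref{rates} gives the other values.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lrrrrrrrrr@{}}
\toprule
$i$ &0&1&2&3&4&5&6&7&8\\
\midrule
$256\,Q$ &$-1383$&$1391$&$-391$&$-1489$&$3353$&$-1489$&$-391$&$1391$&$-1383$\\
Rate, $t=1$ &0.4999&0.5002&0.4998&0.4978&0.5150&0.4801&0.4843&0.6676&0\\
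Rate, $t=-1$ &0.5001&0.4998&0.5002&0.5022&0.4850&0.5199&0.5157&0.3324&1\\
\bottomrule
\end{tabular}
\caption{A gerrymandered classifier with nine sensitive features.}\label{rates}
\end{table}

One group is always accepted and another is always rejected. Yet the $512$ rescaled Shapley contributions all lie within $0.00073$ of $1/2$. The two extreme groups are rare, and $U\approx0.0025$. This is the limitation that Theorem \ref{main} removes for large $s$. With the same $\theta$, Proposition \ref{explicit} gives a ratio $U/\Delta$ above $329$ for $s=13$ and above $10^5$ for $s=17$.

\section{Conclusion}\label{conclusion}

Equal multi-stage ESL contributions characterize intersectional fairness, but nearly equal contributions certify very little when there are many sensitive features. To exclude even almost complete discrimination, the reported gap must be as small as $s^{-s+o(s)}$. Standardized rates give a guarantee that is independent of $s$.

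These are worst-case results on the size of population contributions. They do not concern the power of a joint test that uses the full covariance matrix of the estimates. Theorem \ref{main} is asymptotic, and we do not know whether its factor $\sqrt{\ln s}$ can be removed.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Amri-Jouidel, F., E. Kemel and S. Mussard (2026). Shapley meets Rawls: an integrated framework for measuring and explaining unfairness. arXiv:2603.26476.

Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier} 20(2), 335--402.

Chastaing, G., F. Gamboa and C. Prieur (2012). Generalized Hoeffding--Sobol decomposition for dependent variables: application to sensitivity analysis. \emph{Electronic Journal of Statistics} 6, 2420--2448.

Ferrere, B., N. Bousquet, F. Gamboa and J.-M. Loubes (2026). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.

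Ferrere, B., N. Bousquet, F. Gamboa, J.-M. Loubes and J. Mur\'e (2025). Fourier analysis on the Boolean hypercube via Hoeffding functional decomposition. arXiv:2510.07088.

Glonek, G. F. V. and P. McCullagh (1995). Multivariate logistic models. \emph{Journal of the Royal Statistical Society B} 57, 533--546.

Kearns, M., S. Neel, A. Roth and Z. S. Wu (2018). Preventing fairness gerrymandering: auditing and learning for subgroup fairness. \emph{International Conference on Machine Learning}.

Molina, M. and P. Loiseau (2022). Bounding and approximating intersectional fairness through marginal fairness. \emph{Advances in Neural Information Processing Systems} 35.

Rivlin, T. J. (1974). \emph{The Chebyshev Polynomials}. Wiley.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Annals of Statistics} 22, 118--171.

Whittaker, J. M. (1935). \emph{Interpolatory Function Theory}. Cambridge University Press.
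\par\endgroup

\appendix

\section{Gerrymandering: proofs of Section \ref{gerry}}\label{appA}

\subsection{A triangular system}

For a function $f$ on the cube, write $\hat f(K)=\E[f\,x^K]$ and $f_J=\E[f\mid x_J]=\sum_{K\subseteq J}\hat f(K)x^K$. Put
\[
\rho=2^s\mu,\qquad q=\rho\,(p-\bar p).
\]
Then $\E q=0$ and $U=\E|q|$, so
\begin{equation}\label{Ubounds}
\max_K|\hat q(K)|\le U\le\sum_K|\hat q(K)| .
\end{equation}
Conversely, any $q$ with $\E q=0$ and $|q|\le\rho/2$ arises from the rates $p=1/2+q/\rho$.

Let $H_J=\E[1/\rho_J]$, which is at least $1$ by Jensen's inequality. Let $\nu_J$ be the law of $x_J$ with density $1/(H_J\rho_J)$. The pooled rate of the cell $x_J$ is $\bar p+q_J/\rho_J$. Therefore, for $J\ne\emptyset$,
\begin{equation}\label{triangular}
d_J=\E\big[x^Jq_J/\rho_J\big]=H_J\sum_{L\subseteq J}\hat q(J\setminus L)\,\E_{\nu_J}[x^L].
\end{equation}
By \eqref{expansion}, $(2b)^{|J|}d_J$ is a Fourier coefficient of a function bounded by $\Delta$. Since $2b\ge1$, we get $|d_J|\le\Delta$.

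\subsection{Proof of Theorem \ref{guarantee}}

The argument is the classical one that produces the constant $\lambda=\ln2$ in Abel--Gontcharoff interpolation (see Whittaker, 1935). By \eqref{triangular},
\[
|\hat q(J)|\le\Delta+\sum_{\emptyset\ne K\subsetneq J}|\hat q(K)| .
\]
Induction on $k=|J|$ gives $|\hat q(J)|\le\Delta\,k!/\lambda^k$, because
\[
\sum_{i=0}^{k-1}\binom ki\frac{i!}{\lambda^i}=\frac{k!}{\lambda^k}\sum_{j=1}^k\frac{\lambda^j}{j!}\le\frac{k!}{\lambda^k}.
\]
Then \eqref{Ubounds} gives $U\le\Delta\sum_{k}\binom sk k!/\lambda^k\le\Delta\,e^\lambda s!/\lambda^s$. \qed

\subsection{Proof of Proposition \ref{explicit}}

Here $q=\varepsilon\,t\,Q(y)$. If $J$ does not contain $t$, then $q_J=0$ and $d_J=0$. For $J=\{t\}\cup K$ with $|K|=k$, the marginal density is $\rho^*_K(t,y):=\prod_{i\in K}(1+\theta ty_i)$, and
\begin{equation}\label{reciprocal}
1/\rho^*_K(t,y)=(1-\theta^2)^{-k}\rho_K^*(t,-y).
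\end{equation}
Thus $\E_{\nu_J}[y^L]$ equals $\theta^{|L|}$ for even $|L|$ and $0$ for odd $|L|$. By \eqref{triangular},
\[
d_J=\varepsilon H_J\,\theta^k\sum_{j\text{ even}}\binom kj E_{k-j}.
\]
The sum vanishes for $k\ge1$, since $\cosh x\cdot(1/\cosh x)=1$. Only $d_{\{t\}}=\varepsilon$ remains, so $\Delta=2b\varepsilon$. The bound on $U$ follows from \eqref{Ubounds}. \qed

\subsection{Proof of Theorem \ref{main}}

Let $s$ be large. Choose $M\in\{\lfloor s/\ln s\rfloor,\lfloor s/\ln s\rfloor+1\}$ so that $n=s-1-3M$ is even. Write the features as $(z,t,y)$, where $z$ consists of $M$ triples, $t$ is one feature and $y$ has $n$ coordinates. Set
\[
\theta=\frac1{20\sqrt{\ln s}},\qquad R=\frac2\theta,\qquad w=\frac1s .
\]

\paragraph{Step 1: the population.}
Let
\[
h(z)=\prod_{i=1}^M\frac23\big(z_{i1}z_{i2}+z_{i1}z_{i3}+z_{i2}z_{i3}\big),\qquad \sigma=|h| .
\]
Each factor of $h$ equals $2$ when its three signs agree and $-2/3$ otherwise. Hence $\E\sigma=1$.

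Call a set $I$ of $z$-coordinates a \emph{selection} if it contains exactly two coordinates of every triple. For a selection, $h_I=(2/3)^Mz^I$. Each factor of $\sigma_I$ equals $4/3$ when its two signs agree and $2/3$ otherwise. Therefore
\begin{equation}\label{hole}
\E\sqrt{\sigma_I}=\bigg(\frac{\sqrt{4/3}+\sqrt{2/3}}2\bigg)^M\le e^{-M/70}.
\end{equation}

Let $\beta_j(y)$ be the average of $y^L$ over the sets $L$ of size $j$, and put
\[
V(y)=\sum_{j=0}^n\frac{R^j}{j!}\,|\beta_j(y)|,\qquad \gamma=\E V .
\]
Then $1\le V\le e^R$. For $j\ge1$ we have $\E|\beta_j|\le\binom nj^{-1/2}\le(j/n)^{j/2}$ and $j^{j/2}/j!\le e^j$. Hence
\begin{equation}\label{gamma}
1\le\gamma\le\big(1-eR/\sqrt n\big)^{-1}.
\end{equation}
With $\rho^*$ as in \eqref{star}, define the population by its density
\[
\rho(z,t,y)=w\,\rho^*(t,y)+(1-w)\,\sigma(z)V(y)/\gamma .
\]
It is invariant under permutations of the $y_i$, under permutations within a triple, under reversal of the three signs of any triple, and under $(t,y)\mapsto(-t,-y)$.

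\paragraph{Step 2: reduction to one recurrence.}
We look for $q$ of the form
\[
q=\frac{1-w}{2\gamma}\,h(z)\,t\,Q(y),\qquad Q(y)=\sum_Km_{|K|}\,y^K,
\]
with $m_k=0$ for odd $k$. Clearly $\E q=0$. There are three kinds of nonempty sets $J$.

If $J$ omits $t$, or contains at most one coordinate of some triple, then $q_J=0$ and $d_J=0$.

If $J$ contains a whole triple, reversing that triple preserves $q_J$ and $\rho_J$ and changes the sign of $x^J$. Again $d_J=0$.

Otherwise $J=I\cup\{t\}\cup K$, with $I$ a selection and $K$ a set of $k$ coordinates of $y$. By the symmetries of $\rho$, the moment $c_{k,j}=\E_{\nu_J}[y^L]$ for $L\subseteq K$ depends only on $k$ and $j=|L|$, and it vanishes for odd $j$. Then \eqref{triangular} reads
\begin{equation}\label{remaining}
d_J=\frac{1-w}{2\gamma}\Big(\frac23\Big)^MH_J\sum_{j\text{ even}}\binom kj c_{k,j}\,m_{k-j}.
\end{equation}
For odd $k$ this is zero. Since $c_{k,0}=1$, we may start from any $m_0\ne0$ and define $m_2,m_4,\dots,m_n$ successively by
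\begin{equation}\label{recurrence}
\sum_{j\text{ even}}\binom kj c_{k,j}\,m_{k-j}=0\qquad(k=2,4,\dots,n).
\end{equation}
Now $d_J$ can be nonzero only for the $3^M$ sets $J=I\cup\{t\}$.

\paragraph{Step 3: the star part governs the recurrence.}
For $J=I\cup\{t\}\cup K$, we have $\rho_J=w\rho_K^*+\zeta$ with $0\le\zeta\le e^R\sigma_I$. Thus
\[
\frac1{\rho_J}=\frac{1-\xi}{w\rho^*_K},\qquad\text{where}\quad
0\le\xi=\frac{\zeta}{w\rho_K^*+\zeta}\le\sqrt{\frac{e^R\sigma_I}{w\rho^*_K}} .
\]
Let $\nu^*$ be the law of $(z_I,t,y_K)$ with density $\rho_K^*(t,-y)$, and put $\eta=\E_{\nu^*}\xi$. By \eqref{reciprocal}, $\nu_J$ has density $(1-\xi)/(1-\eta)$ with respect to $\nu^*$. Consequently
\[
\E_{\nu^*}[y^L]=(1-\eta)\,\E_{\nu_J}[y^L]+\E_{\nu^*}[\xi\,y^L],
\]
which gives
\begin{equation}\label{close}
|c_{k,j}-\theta^j|\le2\eta\qquad(j\text{ even}).
\end{equation}
Under $\nu^*$, the vector $z_I$ is uniform and independent of $(t,y_K)$, and
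\[
\E_{\nu^*}[1/\rho_K^*]=\Big(\frac{1+\theta^2}{1-\theta^2}\Big)^k\le e^{4\theta^2n}.
\]
By \eqref{hole} and Jensen's inequality, uniformly in $k$,
\[
\eta\le\sqrt{s\,e^R}\,\exp\Big(-\frac M{70}+\frac{s}{200\ln s}\Big).
\]
Since $M\sim s/\ln s$ and $R=40\sqrt{\ln s}$, we have $2\eta e^R<1/5$ for large $s$.

\paragraph{Step 4: a maximum principle.}
Put $W_k=m_kR^k/k!$ and $\tau_{k,j}=c_{k,j}R^j/j!$. Equation \eqref{recurrence} becomes
\[
\sum_{j\text{ even},\ j\le k}\tau_{k,j}W_{k-j}=0.
\]
As $\theta R=2$, the estimate \eqref{close} gives
\[
\tau_{k,2}-\sum_{j\ne2}|\tau_{k,j}|\ \ge\ 2-(\cosh2-2)-2\eta e^R\ >\ 0 .
\]
Suppose the maximum of $|W_i|$, which is positive, were attained at some even $i\le n-2$. In the equation for $k=i+2$, the term $j=2$ would then exceed the sum of all the others in absolute value. This is impossible, so the maximum is attained at $i=n$. Rescale so that $m_n=1$. Then
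\begin{equation}\label{decay}
\binom nj\,|m_{n-j}|\le\frac{R^j}{j!}\qquad(0\le j\le n).
\end{equation}

\paragraph{Step 5: the rates and the two bounds.}
We have $Q(y)=y_1\cdots y_n\sum_j\binom nj m_{n-j}\,\beta_j(y)$, so \eqref{decay} gives $|Q|\le V$. Hence $|q|\le\rho/2$, and $p=1/2+q/\rho$ takes its values in $[0,1]$. Since $\E|Q|\ge m_n=1$, we obtain from \eqref{gamma}
\[
U=\E|q|\ge\frac{1-w}{2\gamma}\ge\frac12-O\bigg(\sqrt{\frac{\ln s}s}\bigg).
\]

For $J=I\cup\{t\}$ we have $\rho_J\ge w$, so $H_J\le s$. Also $|m_0|\le R^n/n!$ by \eqref{decay}. From \eqref{expansion}, \eqref{remaining} and $b\le1$,
\[
\Delta\le3^M\cdot2^{2M+1}\cdot\frac12\Big(\frac23\Big)^Ms\,\frac{R^n}{n!}=8^Ms\,\frac{R^n}{n!}.
\]
Finally $n!\ge s!/s^{3M+1}\ge(s/e)^se^{-3s}s^{-4}$. Hence $\Delta\le(C\sqrt{\ln s}/s)^s$ for an absolute constant $C$. The construction does not depend on $b$. \qed

\section{Dependence and mitigation: proofs of Section \ref{additional}}\label{appB}

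We use two classical facts.
\begin{itemize}
\item \emph{Hypercontractivity} (Bonami, 1970). For independent uniform signs $\epsilon_j$, real coefficients $a_L$ and $r\ge2$, we have $\|\sum_La_L\epsilon^L\|_r^2\le\sum_L(r-1)^{|L|}a_L^2$.
\item \emph{Chebyshev's bound} (see Rivlin, 1974). A real polynomial of degree $N\ge1$ with leading coefficient $a$ has absolute value at least $2|a|4^{-N}$ somewhere on $[-1/2,1/2]$.
\end{itemize}
We write $\omega=\omega(D)$ and note that $D\le\omega\le D+1$.

\subsection{Proof of Theorem \ref{law}: upper bound}

Theorem \ref{guarantee} gives $\Gamma_s(D)\le2(s/\ln2)^s$. It therefore suffices to prove, for finite $D$, that
\[
\Gamma_s(D)\le2(2+R)^s,\qquad R=\max\{1,12\sqrt{s\omega}\}.
\]

Let $\pi$ be as in the definition, and let $\check\pi(x)=\pi(-x)$. The bound $e^D$ on the ratio of the maximum to the minimum of $\mu/\pi$ passes to marginals. Each marginal of $\check\pi$ is proportional to the reciprocal of the same marginal of $\pi$. Hence the density $\psi$ of $\nu_J$ with respect to the marginal of $\check\pi$ satisfies $e^{-D}\le\psi\le e^D$.

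Put $c_j=\E_{\check\pi}x_j$ and $\tilde q(K)=\sum_{K'\subseteq K}\hat q(K')\,c^{K\setminus K'}$. Expanding $x^L$ around $c$ turns \eqref{triangular} into
\begin{equation}\label{centered}
\frac{d_J}{H_J}=\tilde q(J)+\sum_{\emptyset\ne L\subseteq J}\tilde q(J\setminus L)\,\kappa_L,\qquad \kappa_L=\E_{\nu_J}\big[(x-c)^L\big].
\end{equation}
We claim that
\begin{equation}\label{contraction}
\sum_{\emptyset\ne L\subseteq J}|\kappa_L|\,R^{-|L|}\le\frac12 .
\end{equation}
The left side equals $\E_{\check\pi}[\psi F]$, where $F=\sum_{L\ne\emptyset}\operatorname{sgn}(\kappa_L)R^{-|L|}(x-c)^L$ has mean zero under $\check\pi$. It is zero when $D=0$. Norms below are taken under $\check\pi$.

If $0<D\le1$, then $|\psi-1|\le2D$. The terms of $F$ are orthogonal, so
\[
\|F\|_2^2\le e^{s/R^2}-1\le(1+1/D)^{1/144}-1\le\frac1{144D}.
\]
Thus $\E_{\check\pi}[\psi F]\le2D\|F\|_2\le1/6$.

If $D>1$, put $r=1+D$ and $r'=r/(r-1)$. Since $\psi$ has mean one and is at most $e^D$, we have $\|\psi\|_{r'}\le e^{D/r}\le e$. By Jensen's inequality, replacing $c$ in $F$ by an independent copy $x'$ of $x$ does not decrease the $r$-norm. Given the values $|x_j-x'_j|\le2$, the signs of the nonzero differences are independent and uniform. Hypercontractivity gives
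\[
\|F\|_r^2\le(1+4D/R^2)^s-1\le e^{1/36}-1 .
\]
By H\"older's inequality, $\E_{\check\pi}[\psi F]\le e\,(e^{1/36}-1)^{1/2}<1/2$. This proves \eqref{contraction}.

From \eqref{centered} and \eqref{contraction}, induction gives $|\tilde q(J)|\le2\Delta R^{|J|}$. Since $\hat q(K)=\sum_{K'\subseteq K}\tilde q(K')(-c)^{K\setminus K'}$, we get $|\hat q(K)|\le2\Delta(1+R)^{|K|}$. Summing over $K$ yields $U\le2\Delta(2+R)^s$. \qed

\subsection{Proof of Theorem \ref{law}: lower bound}

The next lemma varies the proportion of a single feature.

\begin{lemma}\label{chebyshev}
Split $n=\ell N$ coordinates $y$ into $\ell$ blocks of size $N\ge1$. Let $f^+$ and $f^-$ be positive functions of mean one that are exchanged when all signs of any one block are reversed. Suppose $\max f^+\le e^D\min f^+$. For $L\subseteq K$, put
\[
c(K,L)=\frac{\E[y^L/f^+_K]}{\E[1/f_K^+]}.
\]
Suppose $c(K,L)\le-\eta<0$ whenever $L$ contains exactly one coordinate of each block. Then, for all $s\ge n+1$,
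\[
\Gamma_s(D)\ge\tfrac34\,(N!)^\ell\,(\eta/4)^N .
\]
\end{lemma}

\begin{proof}
We may take $s=n+1$: adding independent uniform features on which $p$ does not depend changes neither $U$ nor $\Delta$. For $|\alpha|\le1/2$, the density $\rho(t,y)=(1-\alpha t)f^t(y)$ is $D$-close to independence.

For each block $B$, we have $\E[y^L/f_K^-]=(-1)^{|L\cap B|}\,\E[y^L/f_K^+]$. So $c(K,L)=0$ unless all the numbers $|L\cap B|$ have the same parity $o(L)\in\{0,1\}$. Only such sets are used below. Since $1/(1-\alpha t)=(1+\alpha t)/(1-\alpha^2)$, for $J=\{t\}\cup K$ we get
\[
\E_{\nu_J}[y^L]=\alpha^{o(L)}c(K,L).
\]
Define
\[
m_\emptyset=1,\qquad m_K=-\sum_{\emptyset\ne L\subseteq K}\alpha^{o(L)}c(K,L)\,m_{K\setminus L},
\]
and take $q=\varepsilon\,t\sum_Km_Ky^K$ with $\varepsilon>0$ small. By \eqref{triangular}, the only nonzero term is $d_{\{t\}}=\varepsilon/(1-\alpha^2)$. Hence $\Delta\le8\varepsilon/3$, while $U\ge\varepsilon\,|m_{\{1,\dots,n\}}|$.

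Unfolding the recursion writes $m_{\{1,\dots,n\}}$ as a sum over ordered partitions of the coordinates. A part with $o(L)=1$ has at least $\ell$ elements, so this is a polynomial in $\alpha$ of degree at most $N$. The terms of degree $N$ come from the $(N!)^\ell$ ordered partitions whose parts each contain one coordinate per block. Each contributes at least $\eta^N$ to the leading coefficient. Chebyshev's bound gives an $\alpha$ with $|m_{\{1,\dots,n\}}|\ge2(N!)^\ell(\eta/4)^N$.
\end{proof}

A uniform population with rates depending on one feature has $U/\Delta=1/(2b)\ge1/2$. This proves the lower bound when $\Lambda\le3$, and in particular when $D=0$. Assume from now on that $\Lambda>3$.

\paragraph{Case $0<D\le1$.}
Put $\ell=\lceil1/\omega\rceil$, $N=\lfloor(s-1)/\ell\rfloor$ and $n=\ell N$. Then $\ell\le2/\omega$ and $D\ge e^{-\ell}$. Also $N\ge1$, since otherwise $s\omega\le2$ and $\Lambda\le3$. Thus $s\le2\ell N$ and $\Lambda\le3\sqrt N$.

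Let $S_B$ be the sum of the coordinates in block $B$, and take
\[
g=\prod_B\operatorname{sgn}(S_B),\qquad f^\pm=1\pm\delta g,\qquad\delta=D/3,
\]
with $\operatorname{sgn}(0)=0$. We have $(1+\delta)/(1-\delta)\le e^D$. Let $L\subseteq K$ contain one coordinate per block, and expand $1/f_K^+$ as a geometric series. The even powers of $g_K$ contribute nothing to $\E[y^L/f^+_K]$, by reversal of one block. Hence
\[
-\E[y^L/f_K^+]=\sum_{i\ge0}\delta^{2i+1}\,\E\big[y^Lg_K^{2i+1}\big].
\]
Each expectation factors over the blocks. Each factor is the expectation of one coordinate times a nondecreasing function, so it is nonnegative.

Since $\E S_B^2=N$ and $\E S_B^4\le3N^2$, H\"older's inequality gives $\E|S_B|\ge\sqrt{N/3}$. The term $i=0$ is therefore $\delta\,(\E|S_B|/N)^\ell\ge\delta(3N)^{-\ell/2}$. As $\E[1/f_K^+]\le3/2$, Lemma \ref{chebyshev} applies with $\eta=(2D/9)(3N)^{-\ell/2}$. Using $N!\ge(N/e)^N$ and $D/18\ge(18e)^{-\ell}$, we find
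\[
\Gamma_s(D)\ge\frac34\bigg(\frac{\sqrt N}{240}\bigg)^{n}\ge\frac34\bigg(\frac{\sqrt N}{480}\bigg)^{s}\ge\Big(\frac\Lambda{2000}\Big)^s .
\]
The second inequality uses $s-n\le\ell$ and $N^{\ell/2}\le2^s$.

\paragraph{Case $D>1$.}
Use one block, with $N=n=s-1$. Put
\[
D'=\min\{D,n\},\qquad\theta=\tfrac17\sqrt{D'/n},\qquad T=1+2(\theta n+\sqrt n).
\]
Then $\Lambda\le3\sqrt{D'n}$. Let $f^\pm$ be proportional to $\exp(\pm\theta\,[S]_T)$, where $S=\sum_iy_i$ and $[S]_T=\max\{-T,\min\{S,T\}\}$. The ratio condition holds because
\[
2\theta T\le\Big(\frac27+\frac4{49}+\frac47\Big)D'\le D .
\]

Fix $i\in K$. Let $P$ be the law with density $f^+$, and let $\nu$ be the law of $y_K$ with density proportional to $1/f_K^+$. Given $y_{K\setminus i}$, the conditional means of $y_i$ under $\nu$ and $P$ are opposite. Draw $y_{K\setminus i}$ from $\nu$, and then draw the coordinates outside $K$ from $P(\cdot\mid y_{K\setminus i})$. Call the resulting law $P'$. Then
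\[
-c(K,\{i\})=\E_{P'}\big[\E_P(y_i\mid y_j,\ j\ne i)\big].
\]
The inner mean is nonnegative. It equals $\tanh\theta$ when $S'=\sum_{j\ne i}y_j$ satisfies $|S'|\le T-1$.

Changing one sign changes the probabilities under $P$, under $\nu$, and under their marginals by a factor of at most $e^{2\theta}$. Reveal the coordinates of $P'$ one at a time, starting with those in $K\setminus i$. Each then has conditional mean at most $\theta$ in absolute value. So $S'$ is the sum of a martingale with variance at most $n$ and a term bounded by $\theta n$. It follows that $\|S'\|_2\le(T-1)/2$ under $P'$, and $P'(|S'|>T-1)\le1/4$.

Hence $-c(K,\{i\})\ge\frac34\tanh\theta\ge\theta/2$. Lemma \ref{chebyshev} and $\sqrt{D'n}\le2^s$ give
\[
\Gamma_s(D)\ge\frac34\,n!\Big(\frac\theta8\Big)^n\ge\frac34\bigg(\frac{\sqrt{D'n}}{112e}\bigg)^s\ge\Big(\frac\Lambda{2000}\Big)^s .
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{remedy}}

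With unweighted means, $d_J=\hat p(J)$. By \eqref{expansion},
\[
F(a):=2^s\varphi^\circ_a-\E p=\sum_{J\ne\emptyset}(2b)^{|J|}\,\hat p(J)\,a^J .
\]
Let $\xi_1,\dots,\xi_s$ be independent signs with mean $1/(2b)$. The expectation of $F(a_1\xi_1,\dots,a_s\xi_s)$ is $p(a)-\E p$, so $|p(a)-\E p|\le\Delta^\circ$. All rates thus lie in an interval of length $2\Delta^\circ$. Their standard deviation under $\mu$ is at most $\Delta^\circ$, and so is $U$. \qed

\end{document}
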